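# On the need to alternate products and solves in coupled linear systems

Claude

*Autonomous unpublished manuscript*

Each step of the alternating oblique projections method (AOP) for a saddle point system uses one product and one solve with the leading block $A$. We determine how far this can be improved in the worst case. We assume that $A$ is symmetric positive definite and accessible only through these two operations, and that the constraint matrix has large rank and nullity. Let $\kappa$ bound the condition number of $A$, and let $\nu$ bound the energy norm of the oblique projection, with $1<\nu\le(\kappa+1)/(2\sqrt\kappa)$. Allow $p$ products and $s$ solves, the solves forming at most $k$ uninterrupted runs, where $1\le k\le\min(s,p+1)$. The smallest relative energy error that a deterministic method can guarantee is

$$\Big(\frac{\nu-1}{\nu+1}\Big)^{k}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{p+s+1-2k},$$

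up to an absolute constant factor. When only the total number of operations is limited, and is odd, we find the exact value. It shows that the conjugate gradient version of AOP has the optimal rate. Randomization gains at most a constant factor if the number of runs is free, or if the order of the operations is fixed in advance.

**Keywords:** saddle point systems, alternating oblique projections, lower bounds, conjugate gradient method, preconditioner

**AMS subject classification:** 65F10, 65F08, 65Y20

## 1. Problem definition

Consider the coupled linear system

$$\begin{pmatrix}A&B^{\mathrm T}\\ B&0\end{pmatrix}\begin{pmatrix}x\\ \lambda\end{pmatrix}=\begin{pmatrix}f\\0\end{pmatrix}.\tag{1}$$

Let $P$ and $R=I-P$ be the orthogonal projections onto $K=\ker B$ and $L=K^\perp$, and let $Q=A^{-1}RA$. Given $\kappa>1$ and $1<\nu\le\mu:=(\kappa+1)/(2\sqrt\kappa)$, we assume:

**H1.** $B\in\mathbb R^{m\times n}$ has rank $m$, with $0<m<n$.

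**H2.** $A$ is symmetric, with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$.

**H3.** $\|Q\|_A\le\nu$, where $\|\cdot\|_A$ is induced by $\langle u,v\rangle_A=\langle Au,v\rangle$.

The unknown of interest is $x$. It is characterized by $x\in K$ and $P(f-Ax)=0$. We write

$$q=\sqrt{\frac{\mu-1}{\mu+1}}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad r=\sqrt{\frac{\nu-1}{\nu+1}}\le q,\qquad \gamma=\sqrt{1-\nu^{-2}}.$$

Hernández-Ramos [7] introduced the AOP method, which moves from $x_j$ in the direction $-QRx_j$. He proved that each step multiplies the energy error by at most $\gamma$, and he proposed a conjugate gradient version, CG-AOP. The eigenvalue bound of Mandel and Sousedík [12, lemma 4.1] gives CG-AOP the convergence factor $r^2$ per step.

A step of either method costs one product with $A$ and one solve with $A$. We ask whether a better rate is possible, whether cheap products can replace expensive solves, and whether the solves can be grouped together.

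We first collect some known facts. On $K$, define

$$A_K=PA|_K,\qquad S=(PA^{-1}|_K)^{-1},\qquad M=S^{-1}A_K .$$

Since $S$ is a Schur complement of $A$,

$$\langle Sv,v\rangle=\min_{y\in L}\|v+y\|_A^2\qquad(v\in K).\tag{2}$$

**Lemma 1.1.** Assume H1 and H2. Then:

1. $M$ is self-adjoint for $\langle\cdot,\cdot\rangle_A$. Its eigenvalues are at least $1$, and the largest equals $\|P\|_A^2=\|R\|_A^2=\|Q\|_A^2\le\mu^2$.
2. For $v\in K$ we have $Qv\perp_AK$, $\ \|Qv\|_A^2=\langle v,(M-I)v\rangle_A$, and $QRQv=QMv$.

*Proof.* 1. We have $\langle Mu,v\rangle_A=\langle S^{-1}A_Ku,A_Kv\rangle$, which is symmetric. By (2), $S\le A_K$ and $\|P\|_A^2=\max_v\langle A_Kv,v\rangle/\langle Sv,v\rangle$. Complementary nonzero projections have equal norms (cf. [17]), and $Q$ is the $A$-adjoint of $R$. Finally, H2 gives $A+A^{-1}\le2\mu I$, so $A_K\le2\mu I-S^{-1}\le\mu^2S$.

2. We have $AQv=RAv\in L$, so $Qv\perp_AK$. Also $(I-Q)v=A^{-1}PAv$ has squared $A$-norm $\langle v,Mv\rangle_A$, and Pythagoras' theorem gives the second claim. For the third, apply the projection $Q$ to $RQv=-R(I-Q)v=Mv-(I-Q)v$. □

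**Comments.** By item 1, the restriction $\nu\le\mu$ loses nothing, and H3 is equivalent to

$$A_K\le\nu^2S.\tag{3}$$

For any orthogonal splitting of a Euclidean space, we call a matrix, or a problem with that matrix, *admissible* if H2 and (3) hold. Identity matrices are admissible, and so are direct sums of admissible matrices.

## 2. Products, solves and runs

**Definition 2.1 (method).** A *method* receives $B,f,\kappa,\nu$. At its $j$th *call* it chooses $u_j\in\mathbb R^n$ and $w_j\in\{+1,-1\}$, and obtains $A^{w_j}u_j$. The call is a *product* if $w_j=+1$ and a *solve* if $w_j=-1$. Eventually the method stops and returns some $\hat x\in\mathbb R^n$. All its choices are arbitrary functions of the data and of the earlier answers. In a *randomized* method they are measurable functions that also depend on a random seed.

The sequence $w=(w_1,\dots,w_N)$ is the *schedule*. A *run* is a maximal block of consecutive solves. The *relative error* is $\|x-\hat x\|_A/\|x\|_A$, defined when $Pf\ne0$.

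Arithmetic is exact. Every operation with $B$ is free, including the projection $P$. The vectors $u_j$ need not lie in any Krylov space.

Fix $B$. Let $\mathcal E(p,s,k)$ be the infimum of the worst relative error on admissible problems, taken over deterministic methods with at most $p$ products, $s$ solves and $k$ runs. Two runs are separated by a product, so it suffices to consider

$$1\le k\le\min(s,p+1)\qquad\text{or}\qquad k=s=0.\tag{4}$$

Put

$$\Phi(p,s,k)=r^{2k}q^{\,p+s+1-2k}.$$

**Theorem 2.1.** Assume (4), and let $B$ be any matrix satisfying H1 with $\min(m,n-m)\ge2(p+s)+3$. Then

$$\Phi(p,s,k)\le\mathcal E(p,s,k)\le72\,\Phi(p,s,k).$$

If $k=s$, the constant $72$ can be replaced by $4$.

**Theorem 2.2.** Let $N$ be odd and $\min(m,n-m)\ge2N+3$. The smallest relative error that a deterministic method with at most $N$ calls can guarantee on admissible problems is exactly $\gamma r^N$. With the same number of calls, CG-AOP started at $A^{-1}Pf$ guarantees $2r^N/(1-r^{2N})$.

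**Theorem 2.3.** Assume (4), let $0<\varepsilon<1$, and let $\min(m,n-m)$ be large enough in terms of $p+s$ and $\varepsilon$. For each class below there is a random admissible problem on which every randomized method of the class has relative error at least $(1-\varepsilon)\Psi$, with probability at least $1-\varepsilon$.

1. Methods with at most $p$ products and $s$ solves: $\Psi=\frac12\Phi(p,s,\min(s,p+1))$.
2. Methods following a given schedule with $p$ products, $s$ solves and $k$ runs: $\Psi=\Phi(p,s,k)$.
3. Methods with at most $p$ products, $s$ solves and $k$ runs: $\Psi=\Phi(p,s,k)^6$.

**Comments.**

- The factor $r^2$, which reflects the quality of the oblique projection, is earned once per run. Every additional call earns only the unpreconditioned factor $q$.
- For example, take $\kappa=10^8$, $\nu=10$, $p=99$ and $s=100$. Alternating the calls guarantees a relative error below $3\cdot10^{-9}$. If the same solves are grouped into ten runs, no deterministic method guarantees $0.12$.

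## 3. Analysis of the lower bound

A tridiagonal matrix lets information advance by one coordinate per product, but its inverse is full. We therefore make a different matrix tridiagonal. It is obtained from $A$ by exchanging the $L$-components of $u$ and $Au$, and is known as a principal pivot transform (cf. [18]).

**Lemma 3.1.** With respect to an orthogonal splitting $K\oplus L$, let

$$H=\begin{pmatrix}S&E^{\mathrm T}\\-E&T\end{pmatrix},\qquad A=\begin{pmatrix}S+E^{\mathrm T}T^{-1}E&E^{\mathrm T}T^{-1}\\T^{-1}E&T^{-1}\end{pmatrix},\tag{5}$$

where $S$ and $T$ are symmetric positive definite. Then:

1. $A$ is positive definite with Schur complement $S$. The matrices $P+RH$ and $PH+R$ are invertible, and
$$A(P+RH)=PH+R.\tag{6}$$
2. If $\|H-\mu I\|_2\le\sqrt{\mu^2-1}$, then $A$ satisfies H2.
3. If $|\langle\eta,Ev\rangle|\le\sqrt{\nu^2-1}\,\|v\|_S\|\eta\|_T$ for all $v\in K$ and $\eta\in L$, then $A$ satisfies (3).

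*Proof.* 1. The first claim is read off from (5). The two matrices are block triangular with invertible diagonal blocks, and (6) follows by multiplication.

2. Let $u=Pz+RHz$, so that $Au=PHz+Rz$. Then $\langle u,Au\rangle=\langle z,Hz\rangle$ and $\|u\|_2^2+\|Au\|_2^2=\|z\|_2^2+\|Hz\|_2^2$. Hence

$$\|Au\|_2^2-2\mu\langle u,Au\rangle+\|u\|_2^2=\|(H-\mu I)z\|_2^2-(\mu^2-1)\|z\|_2^2\le0.$$

Every eigenvalue $t$ of $A$ therefore satisfies $t^2-2\mu t+1\le0$. The roots of this polynomial are $\kappa^{\pm1/2}$.

3. The hypothesis says that $E^{\mathrm T}T^{-1}E\le(\nu^2-1)S$. □

### 3.1. The example

We assemble $H$ from a hyperbolic rotation and an ordinary rotation:

$$G_{=}=\begin{pmatrix}\mu&-\sqrt{\mu^2-1}\\-\sqrt{\mu^2-1}&\mu\end{pmatrix},\qquad G_{\ne}=\begin{pmatrix}1/\nu&\gamma\\-\gamma&1/\nu\end{pmatrix}.$$

They can be chained in any order, because

$$G_{=}\binom1q=\binom1{-q},\qquad G_{\ne}\binom1r=\binom1{-r}.\tag{7}$$

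**Definition 3.1 (the matrix $A_w$).** Let $w=(w_1,\dots,w_N)$ be a schedule, and set $w_0=w_{N+1}=+1$. Let $e_0,\dots,e_{N+1}$ be the canonical basis of $\mathbb R^{N+2}$. Split this space into

$$K_w=\operatorname{span}\{e_j:w_j=+1\},\qquad L_w=\operatorname{span}\{e_j:w_j=-1\}.$$

For $1\le j\le N+1$ let $J_jy=(y_{j-1},y_j)^{\mathrm T}$. Let $G_j=G_=$ if $w_{j-1}=w_j$, and $G_j=G_{\ne}$ otherwise. Define

$$G=\sum_{j=1}^{N+1}\omega_jJ_j^{\mathrm T}G_jJ_j+\omega_*e_{N+1}e_{N+1}^{\mathrm T},\qquad D=\sum_{j=1}^{N+1}\omega_jJ_j^{\mathrm T}J_j+\omega_*e_{N+1}e_{N+1}^{\mathrm T}.$$

Here $\omega_1=\dots=\omega_N=1$, and the last two weights are chosen in one of two ways.

- *First ending:* $\omega_{N+1}=\omega_*=1$.
- *Second ending* (for $N\ge1$): $\omega_*=0$, with $\omega_{N+1}=\mu$ if $w_N=+1$ and $\omega_{N+1}=1/\nu$ if $w_N=-1$.

The matrix $D$ is positive diagonal, with $D_{00}=1$. Let $H=D^{-1/2}GD^{-1/2}$. This tridiagonal matrix has a positive definite symmetric part. It is symmetric within $K_w$ and within $L_w$, and skew-symmetric between them. So it has the form (5), and we let $A_w$ be the associated matrix $A$.

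### 3.2. Properties

Write $F_j=\operatorname{span}(e_0,\dots,e_j)$. In the next lemma, $P$ and $R$ refer to the splitting $K_w\oplus L_w$.

**Lemma 3.2.** Let $w$ have length $N$ and $k$ runs. Then:

1. $A_w$ is admissible.
2. If $1\le j\le N$ and $u\in F_{j-1}$, then $A_w^{w_j}u\in F_j$. The coordinates of this vector depend only on $u$ and $w_1,\dots,w_j$, and also on $N$ for the second ending.
3. The solution $x_w$ for the right-hand side $e_0$ satisfies $\|x_w\|_{A_w}=1$.
4. The $A_w$-distance from $x_w$ to $F_N$ is at least $r^{2k}q^{N+1-2k}$ for the first ending, and at least $\gamma r^N$ for the second.

*Proof.* 1. We have $\|G_=-\mu I\|_2^2=\mu^2-1$ and $(1-\mu)^2\le\mu^2-1$. Since $\nu\le\mu$, also

$$\|G_{\ne}-\mu I\|_2^2=\mu^2+1-2\mu/\nu\le\mu^2-1.$$

Summing over the terms of $G$ and using the Cauchy–Schwarz inequality gives

$$|\langle y',(G-\mu D)y\rangle|\le\sqrt{\mu^2-1}\,\|y'\|_D\|y\|_D\qquad\text{for all }y,y'.$$

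This is the hypothesis of lemma 3.1, item 2.

Now let $v\in K_w$ and $\eta\in L_w$. Let $\sum'$ run over the indices with $G_j=G_{\ne}$. Only these contribute to $\langle\eta,Gv\rangle$, so

$$|\langle\eta,Gv\rangle|\le\gamma\sum{}'\omega_j\|J_j\eta\|_2\|J_jv\|_2 .$$

For every $y$ we have $\langle y,Gy\rangle\ge\nu^{-1}\sum'\omega_j\|J_jy\|_2^2$. Hence

$$|\langle\eta,Gv\rangle|\le\gamma\nu\,\langle\eta,G\eta\rangle^{1/2}\langle v,Gv\rangle^{1/2}.$$

The same inequality holds for $H$, because $D$ preserves $K_w$ and $L_w$. As $\gamma\nu=\sqrt{\nu^2-1}$, lemma 3.1, item 3, applies.

2. Suppose $w_j=+1$. Then $HF_{j-1}\subset F_j$ and $Re_j=0$, so the invertible matrix $P+RH$ maps $F_{j-1}$ onto itself. Write $u=(P+RH)z$ with $z\in F_{j-1}$. By (6), $A_wu=(PH+R)z\in F_j$.

If $w_j=-1$, then $Pe_j=0$. In the same way, $u=(PH+R)z$ with $z\in F_{j-1}$, and $A_w^{-1}u=(P+RH)z\in F_j$.

Both computations use only $w_1,\dots,w_j$ and the columns $0,\dots,j-1$ of $H$. These columns are determined by $G_1,\dots,G_j$ and $D_{00},\dots,D_{jj}$. The latter numbers are $1,2,\dots,2$, with one exception. In the second ending $D_{NN}=1+\omega_{N+1}$, which is determined by $w_N$.

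3. Let $y_0=1$. For $1\le j\le N+1$, put $y_j=qy_{j-1}$ if $w_{j-1}=w_j$, and $y_j=ry_{j-1}$ otherwise. By (7), $G_jJ_jy=(y_{j-1},-y_j)^{\mathrm T}$. For the first ending, the sum defining $Gy$ telescopes to $e_0$.

For the second ending, replace the last coordinate by

$$y_{N+1}=\begin{cases}\sqrt{1-\mu^{-2}}\;y_N&\text{if }w_N=+1,\\ \sqrt{\nu^2-1}\;y_N&\text{if }w_N=-1.\end{cases}$$

Then $\omega_{N+1}G_{N+1}J_{N+1}y=(y_N,0)^{\mathrm T}$, and again $Gy=e_0$.

In both cases $z=D^{1/2}y$ satisfies $Hz=e_0$. By (6), $A_wPz=e_0+Rz$. Hence $x_w=Pz$ and $\|x_w\|_{A_w}^2=z_0=1$.

4. Let $u\in F_N$ and $v=D^{-1/2}P(x_w-u)$. Since $e_{N+1}\in K_w$, we have $v_{N+1}=y_{N+1}$. By (2),

$$\|x_w-u\|_{A_w}^2\ge\|P(x_w-u)\|_S^2=\langle v,Gv\rangle .$$

Each term of $G$ contributes a nonnegative amount to the right-hand side.

For the first ending, the term with $\omega_*$ contributes $y_{N+1}^2$. The sequence $w_0,\dots,w_{N+1}$ changes sign exactly $2k$ times, so $y_{N+1}=r^{2k}q^{N+1-2k}$.

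For the second ending, note that $\langle\xi,G_=\xi\rangle\ge\xi_2^2/\mu$ and $\langle\xi,G_{\ne}\xi\rangle\ge\xi_2^2/\nu$ for $\xi\in\mathbb R^2$. The term with $\omega_{N+1}$ thus contributes at least $(1-\mu^{-2})y_N^2$ or $(1-\nu^{-2})y_N^2$, respectively. Both are at least $\gamma^2r^{2N}$, since $\mu\ge\nu$ and $q\ge r$. □

### 3.3. Arbitrary deterministic methods

By item 2, the matrix $A_w$ can be built while the method is running. We combine this with the classical resisting oracle argument (cf. [13]).

**Proposition 3.1.** Suppose that a deterministic method makes at most $N_0$ calls on every admissible problem, and that $\min(m,n-m)\ge2N_0+3$.

1. There is an admissible problem on which its relative error is at least $r^{2k}q^{N+1-2k}$, where $N$ and $k$ are the numbers of calls and runs that it uses on this problem.
2. If $N_0\ge1$, there is an admissible problem on which its relative error is at least $\gamma r^{N_0}$.

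*Proof.* 1. Use the first ending, and let $f=v_0$ be a unit vector of $K$.

At the call $(u_j,w_j)$, choose a unit vector $v_j$ orthogonal to $v_0,\dots,v_{j-1}$ and to $u_1,\dots,u_j$. Take it in $K$ if $w_j=+1$, and in $L$ otherwise. Write

$$u_j=\sum_{i<j}c_iv_i+u_j',\qquad u_j'\perp v_0,\dots,v_{j-1}.$$

Answer $\sum_{i\le j}c_i'v_i+u_j'$, where $c'=A_w^{w_j}c$. By lemma 3.2, item 2, this does not depend on the rest of the schedule.

When the method returns $\hat x$ after $N$ calls, choose a unit vector $v_{N+1}\in K$ orthogonal to $\hat x$ and to all earlier $v_i$ and $u_i$. Each choice imposes at most $2N+2$ linear conditions, so it is possible. Set

$$U=(v_0,\dots,v_{N+1}),\qquad A=UA_wU^{\mathrm T}+I-UU^{\mathrm T}.$$

The isometry $U$ maps $K_w$ into $K$ and $L_w$ into $L$. So $A$ is a direct sum of $A_w$ and an identity, compatible with the splitting, and is admissible. Each $u_j'$ is orthogonal to all columns of $U$, so every answer equals $A^{w_j}u_j$.

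In particular, the method does stop within $N_0$ calls. Otherwise, completing the construction after $N_0$ calls with $\hat x=0$ would give an admissible problem on which it exceeds its budget.

Finally, $x=Ux_w$ and $U^{\mathrm T}\hat x\in F_N$. Thus $\|x\|_A=1$ and $\|x-\hat x\|_A\ge\|x_w-U^{\mathrm T}\hat x\|_{A_w}$. Apply lemma 3.2, item 4.

2. Add unused products, so that the method always makes exactly $N_0$ calls. Then repeat the argument with the second ending. □

The quantity $r^{2k}q^{N+1-2k}=(r/q)^{2k}q^{N+1}$ is nonincreasing in $k$ and in $N$. This proves the lower bounds of theorems 2.1 and 2.2.

## 4. Methods that attain the bounds

### 4.1. Separate budgets

We use the usual Chebyshev estimate. For $0<\alpha<\beta$ and $i\ge0$, there is a polynomial $\pi$ of degree at most $i$ with

$$\pi(0)=1,\qquad\max_{[\alpha,\beta]}|\pi|\le2\Big(\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}\Big)^i.\tag{8}$$

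**Lemma 4.1.** Assume H1–H3. One can compute a point $x'\in K$ with relative error at most:

1. $2q^i$, using $i-1$ products ($i\ge1$);
2. $2r^{2k}$, using $k$ solves and $k-1$ products ($k\ge1$);
3. $18r^2q^j$, using $j+1$ solves and no product ($j\ge0$).

*Proof.* 1. Since $A_Kx=Pf$, take $x'=x-\pi(A_K)x$, with $\pi$ from (8) on $[\kappa^{-1/2},\kappa^{1/2}]$.

2. Since $Mx=PA^{-1}Pf$, take $x'=x-\pi(M)x$, with $\pi$ from (8) on $[1,\nu^2]$.

3. Let $C=RA^{-1}|_L$ and $X=PA^{-1}|_L$. The spectrum of $C$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Give $L$ the Euclidean scalar product and $K$ the $A$-scalar product. The adjoint of $X:L\to K$ is then $X^*=RA^{-1}PA|_K$.

Put $\eta=RAx$ and $b=RA^{-1}Pf=X^*x$. From $x=A^{-1}(Pf+\eta)$ and $Rx=0$ we get $b=-C\eta$. For $\pi(t)=1+t\psi(t)$ of degree at most $j$, take the projected Uzawa iterate

$$x'=PA^{-1}\big(Pf+\psi(C)b\big).$$

It requires $j+1$ solves, and

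$$x-x'=X\pi(C)\eta=-X\pi(C)C^{-1}X^*x.$$

For $y\in L$, the vector $A^{-1}y=Xy+Cy$ is $A$-orthogonal to $K$. Therefore $\|Xy\|_A^2=\|Cy\|_A^2-\langle y,Cy\rangle$. Moreover $\|Cy\|_A^2\le\nu^2\langle y,Cy\rangle$, because $\|R\|_A\le\nu$, and $\|Cy\|_A^2\le\sqrt\kappa\,\|Cy\|_2^2$. Hence

$$X^*X\le C\,h(C)\qquad\text{both for }h(t)=\nu^2-1\text{ and for }h(t)=\sqrt\kappa\,t-1 .$$

In either case $X=Y(Ch(C))^{1/2}$ for some contraction $Y$. So the relative error is at most the maximum of $h|\pi|$ on $[\kappa^{-1/2},\kappa^{1/2}]$.

If $\nu\le2$, the first $h$ and (8) give the bound $2(\nu^2-1)q^j=2(\nu+1)^2r^2q^j\le18r^2q^j$.

If $\nu>2$, then $18r^2\ge6$, and it suffices to reach $6\tau$ with $\tau=q^{j+1}$. When $\tau\ge1/6$, take $x'=0$. Otherwise let $\xi(t)=(\mu-t)/\sqrt{\mu^2-1}$, and define $\pi$ through the Chebyshev polynomial $T_{j+1}$ by

$$(1-\sqrt\kappa\,t)\,\pi(t)=\frac{T_{j+1}(\xi(t))-1}{T_{j+1}(\xi(0))-1}.$$

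As $\xi(\kappa^{-1/2})=1$, this defines a polynomial of degree $j$ with $\pi(0)=1$. Since $T_{j+1}(\xi(0))=(\tau+\tau^{-1})/2$, the second $h$ gives the bound $4\tau/(1-\tau)^2\le6\tau$. □

*Proof of the upper bound in theorem 2.1.* If $x'\in K$, then $x-x'$ solves the problem with right-hand side $f-Ax'$. So the procedures of lemma 4.1 can be composed at the price of one product per restart, and their error bounds multiply.

If $s=0$, use item 1 with $i=p+1$. If $s=k\ge1$, use item 2, then item 1 with $i=p+1-k$. If $s>k$, use item 3 with $j=s-k$, then item 2 with $k-1$ in place of $k$, then item 1 with $i=p+1-k$. Items 1 and 2 are omitted when their parameter is zero.

Each case uses at most $p$ products, $s$ solves and $k$ runs. The relative errors are at most $2\Phi$, $4\Phi$ and $72\Phi$, respectively. □

### 4.2. The exact optimum

Let $N=2k-1$ and $c=\gamma r^N$. With $t=1+(\nu^2-1)\sin^2\theta$, define

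$$\chi(t)=\frac c\nu\,\frac{\sin N\theta}{\sin\theta},\qquad \phi(t)=c\Big(\cos\theta\cos N\theta-\frac1\nu\sin\theta\sin N\theta\Big).$$

Because $N$ is odd, these are polynomials in $t$, of degrees at most $k-1$ and $k$. They are a real form of the extremal polynomials of Freund and Ruscheweyh [6]. We verify the two properties that we need.

**Lemma 4.2.** The polynomials $\phi$ and $\chi$ satisfy:

1. $\phi(t)^2+(t-1)\chi(t)^2\le c^2$ on $[1,\nu^2]$;
2. $\phi(0)+\chi(0)=1$ and $\chi(0)=c\gamma(r^{-N}-r^N)/2$.

*Proof.* 1. We have $(t-1)\chi^2=c^2\gamma^2\sin^2N\theta$. By the Cauchy–Schwarz inequality, $\phi^2\le c^2(\cos^2N\theta+\nu^{-2}\sin^2N\theta)$. Add the two and use $\gamma^2+\nu^{-2}=1$.

2. The value $t=0$ corresponds to $\theta=\mathrm i\sigma$ with $e^{-\sigma}=r$. Here $\sinh\sigma=1/(\nu\gamma)$ and $\cosh\sigma=1/\gamma$. Thus

$$\chi(0)=c\gamma\sinh N\sigma,\qquad\phi(0)=\frac c\gamma\big(\cosh N\sigma+\nu^{-2}\sinh N\sigma\big).$$

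Their sum is $(c/\gamma)e^{N\sigma}=1$. □

By item 2, we can write $1-\phi-\chi=\sum_{l<k}\alpha_lt^{l+1}$ and $\chi=\sum_{l<k}\beta_lt^l$. The following method makes $N$ calls.

**Method M1.**

1. **Initialization:** $z_0=A^{-1}Pf$.
2. **Iteration: for** $l=1,\dots,k-1$ **do** $z_l=A^{-1}PAPz_{l-1}$.
3. **Output:** $\hat x=\sum_{l=0}^{k-1}(\alpha_lPz_l+\beta_lz_l)$.

*Proof of the upper bounds in theorem 2.2.* By induction, $z_l=(I-Q)M^lx$ and $Pz_l=M^{l+1}x$. Hence $x-\hat x=\phi(M)x+Q\chi(M)x$. Lemmas 1.1 and 4.2 give

$$\|x-\hat x\|_A^2=\big\langle x,\big(\phi(M)^2+(M-I)\chi(M)^2\big)x\big\rangle_A\le c^2\|x\|_A^2 .$$

CG-AOP started at $z_0$ has the initial error $Qx$. After $k-1$ steps it has made $N$ calls in all. Its error then has the least $A$-norm among the vectors $\pi(QR)Qx=Q\pi(M)x$ with $\deg\pi\le k-1$ and $\pi(0)=1$. The choice $\pi=\chi/\chi(0)$ bounds its relative error by $c\gamma/\chi(0)=2r^N/(1-r^{2N})$. □

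### 4.3. The cheapest method

**Corollary 4.1.** Let a product cost $c_+>0$ and a solve cost $c_->0$, and put

$$\Theta=\min\Big\{\frac{c_+}{\log q^{-1}},\ \frac{c_-}{\log q^{-1}},\ \frac{c_++c_-}{\log r^{-2}}\Big\}.$$

Let $0<\varepsilon<1$, and let $m$ and $n-m$ be large enough. The least worst-case cost of a deterministic method that guarantees relative error $\varepsilon$ on admissible problems lies between $\Theta\log(1/\varepsilon)-c_+$ and $\Theta\log(18/\varepsilon)+c_-$.

*Proof.* For the upper bound, use the best of the three procedures of lemma 4.1, noting that $r^2\le q$.

For the lower bound, a method whose cost is below the upper bound makes a bounded number of calls. On the problem of proposition 3.1, item 1, let it use $p$ products, $s$ solves and $k\le\min(s,p+1)$ runs. Then

$$\log\frac1\varepsilon\le k\log r^{-2}+(p+1-k)\log q^{-1}+(s-k)\log q^{-1}\le\frac{c_+(p+1)+c_-s}{\Theta}.\qquad\square$$

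**Comments.**

- For any costs, one of three pure strategies is optimal to leading order as $\varepsilon\to0$: products only, solves only, or strict alternation as in CG-AOP. No inner–outer combination improves the constant $\Theta$.
- The result also applies to ordinary preconditioning. Applying $A_K$ or the preconditioner $S^{-1}$ takes one call, and items 1 and 2 of lemma 4.1 use nothing else. Consider positive definite systems with spectrum as in H2 and a black-box preconditioner giving a spectrum in $[1,\nu^2]$, where $1<\nu\le\mu$. In large dimension, the optimal deterministic error with $p$ products and $s\le p+1$ preconditioner applications is $r^{2s}q^{p+1-s}$, within a factor $4$.

## 5. Randomized methods

The identity block in proposition 3.1 would not deceive a random query. We replace it by many copies of the example, rotated at random. This follows the block Krylov reduction of [2,3], in the direct form given by Shamir [16].

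Let $(A_0,f_0)$ be an admissible problem on $\mathbb R^d=K_0\oplus L_0$, with projections $P_0,R_0$. Assume $0\ne f_0\in K_0$, and let $x_*$ be its solution. Define subspaces indexed by schedules:

$$F(\emptyset)=\operatorname{span}(f_0),\qquad F(w,\pm1)=F(w)+P_0A_0^{\pm1}F(w)+R_0A_0^{\pm1}F(w).$$

Let $\delta(w)$ be the $A_0$-distance from $x_*$ to $F(w)$, divided by $\|x_*\|_{A_0}$.

**Lemma 5.1.** Let $l\ge d(N_0+1)/\varepsilon^2$ be an integer, and let $\min(m,n-m)\ge dl$. There is a random admissible problem on $\mathbb R^n$ with the following property. Every randomized method with at most $N_0$ calls has relative error at least $(1-\varepsilon)\delta(w)$ with probability at least $1-\varepsilon$, where $w$ is the schedule that it uses.

*Proof.* Identify $\mathbb R^n$ isometrically with $(\mathbb R^d\otimes\mathbb R^l)\oplus Z$, so that $P$ acts as $P_0\otimes I$ on the first summand. Fix a unit vector $e\in\mathbb R^l$. Let $\tilde A=(A_0\otimes I)\oplus I$ and $\tilde f=f_0\otimes e$. Draw $U$ uniformly among the orthogonal matrices that preserve $K$ and $L$. Set $A=U\tilde AU^{\mathrm T}$ and $f=U\tilde f$. We may fix the seed of the method.

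We generate $U$ progressively, starting with its value on $\tilde f$. Suppose that $U$ has been revealed on a $P$-invariant subspace $\mathcal X$. By invariance of the uniform distribution, its restrictions to $K\cap\mathcal X^\perp$ and $L\cap\mathcal X^\perp$ are conditionally independent uniform isometries onto $K\cap(U\mathcal X)^\perp$ and $L\cap(U\mathcal X)^\perp$. This remains true after we reveal $Uv$ or $U^{\mathrm T}v$, for any vector $v$ of $K$ or $L$ determined by the past, and enlarge $\mathcal X$ accordingly.

Let $g_1,\dots,g_{N_0+1}$ be independent standard Gaussian vectors of $\mathbb R^n$. At call $j$, the components of $U^{\mathrm T}u_j$ in $K\cap\mathcal X^\perp$ and $L\cap\mathcal X^\perp$ have known lengths and independent uniform directions. We generate these directions by projecting $g_j$ onto the two subspaces. Then

$$U^{\mathrm T}u_j\in\mathcal X+\operatorname{span}(Pg_j,Rg_j).\tag{9}$$

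To answer the call, we reveal $U$ on $P\tilde A^{w_j}U^{\mathrm T}u_j$ and $R\tilde A^{w_j}U^{\mathrm T}u_j$, using independent randomness. The output $\hat x$ is treated as one more query, without an answer.

View the first component of each $g_j$ as a $d\times l$ matrix, and let $Y\subset\mathbb R^l$ be the span of all their rows. The space $\mathcal N=(\mathbb R^d\otimes Y)\oplus Z$ contains every $g_j$ and is invariant under $P$ and $\tilde A^{\pm1}$. By (9) and induction, $\mathcal X\subset F(w_1,\dots,w_j)\otimes e+\mathcal N$ after $j$ calls. It follows that $U^{\mathrm T}\hat x\in F(w)\otimes e+\mathcal N$, whereas $U^{\mathrm T}x=x_*\otimes e$.

Let $\Pi$ be the orthogonal projection onto $Y^\perp$. The orthogonal projection $(I\otimes\Pi)\oplus0$ commutes with $\tilde A$ and annihilates $\mathcal N$. Applying it to $U^{\mathrm T}(x-\hat x)$ shows that the relative error is at least $\delta(w)\|\Pi e\|_2$.

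The distribution of $Y$ is rotation invariant, and $\dim Y\le d(N_0+1)$. Hence the mean of $1-\|\Pi e\|_2^2$ is at most $\varepsilon^2$. By Markov's inequality, $\|\Pi e\|_2\ge\|\Pi e\|_2^2\ge1-\varepsilon$ with probability at least $1-\varepsilon$. □

For item 1 of theorem 2.3 we need a single example that is hard for all orders of the calls. It is block diagonal, with blocks of size two.

**Lemma 5.2.** Let $\Phi=\Phi(p,s,\min(s,p+1))$. There is an admissible problem with $d\le2(p+s+2)$ such that $\delta(w)\ge\Phi/2$ for every schedule with at most $p$ products and $s$ solves.

*Proof.* Let $(q_1,q_2)=(q,r^2/q)$ if $s\le p+1$, and $(q_1,q_2)=(r^2/q,q)$ otherwise. Then $q_1^{p+1}q_2^s=\Phi$. The numbers $\alpha=\frac{1+q_1}{1-q_1}$ and $\beta=\frac{1+q_2}{1-q_2}$ lie in $(1,\sqrt\kappa]$ and satisfy $(1+\alpha\beta)/(\alpha+\beta)=\nu$.

For $t\in[0,1]$ put

$$a=1+(\alpha^2-1)t,\quad b=1+(\beta^2-1)(1-t),\quad c=\sqrt{(a-1)(b-1)},\quad A(t)=\begin{pmatrix}a&c\\c&b\end{pmatrix}.$$

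The first coordinate belongs to $K_0$ and the second to $L_0$. The eigenvalues of $A(t)$ are $1$ and $\Delta=\alpha^2t+\beta^2(1-t)\in[1,\kappa]$, and its Schur complement is $\Delta/b$. Multiplying by $\kappa^{-1/2}$ gives H2 and changes neither (3) nor $\delta$, so we omit this factor.

*Admissibility.* Substitute $t=\zeta^2/(\zeta^2-1)$, which maps the extended imaginary axis onto $[0,1]$. Then

$$a=\frac{1-\alpha^2\zeta^2}{1-\zeta^2},\qquad b=\frac{\beta^2-\zeta^2}{1-\zeta^2},\qquad\Delta=\frac{\beta^2-\alpha^2\zeta^2}{1-\zeta^2}.$$

On that axis $\Delta/(ab)=|g(\zeta)|^2$, where

$$g(\zeta)=\frac{(\beta+\alpha\zeta)(1+\zeta)}{(1+\alpha\zeta)(\beta+\zeta)}=\frac{\beta+\alpha\zeta^2+(\alpha+\beta)\zeta}{\beta+\alpha\zeta^2+\nu(\alpha+\beta)\zeta}.$$

There the numerator and denominator have equal real parts, and their imaginary parts are in the ratio $1:\nu$. So $|g|\ge1/\nu$, which is (3).

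*The reachable vectors.* Start from the vector function $(1,0)$. Apply $i$ products, $j$ solves, projections and linear combinations, in any order. The result has the form $(\phi,c\psi)$, where $\Delta^j\phi$ and $\Delta^j\psi$ are polynomials in $t$ of degrees at most $i+j$ and $i+j-1$. This follows by induction from

$$A(t)\binom{\phi}{c\psi}=\binom{a\phi+c^2\psi}{c(\phi+b\psi)},\qquad A(t)^{-1}\binom{\phi}{c\psi}=\frac1\Delta\binom{b\phi-c^2\psi}{c(a\psi-\phi)}.$$

Within the budget, $\phi$ therefore lies in the space $\mathcal V$ of polynomials of degree at most $p+s$ divided by $\Delta^s$.

The solution of one block is $(1/a,0)$, with squared energy norm $1/a$. By (2), the relative error of $(\phi,c\psi)$ in this block is at least

$$\rho_\phi(t)=\sqrt{\Delta/(ab)}\;|1-a\phi|.$$

*The uniform bound.* For $\phi\in\mathcal V$, the rational function

$$g(\zeta)\,(1-a\phi)\Big(\frac{1-\zeta}{1+\zeta}\Big)^{p+1}\Big(\frac{\beta-\alpha\zeta}{\beta+\alpha\zeta}\Big)^{s}$$

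has no pole in the closed right half-plane or at infinity. Its modulus on the imaginary axis is $\rho_\phi$. At $\zeta=1/\alpha$ we have $a=0$ and $\Delta\neq0$, so its value there is $\frac12(1+1/\nu)q_1^{p+1}q_2^s$. By the maximum principle, $\max_{[0,1]}\rho_\phi\ge\Phi/2$.

*Discretization.* We use the following standard consequence of the characterization of best uniform approximations (cf. [10, theorem 2.3] and the proof of [16, lemma 2]). If a continuous real function has uniform distance $\rho$ from a space of dimension $h$, then it has the same distance from that space in $L^2$ of some probability measure supported on at most $h+1$ points.

Apply this to the function $\sqrt{\Delta/(ab)}$ and the space $a\sqrt{\Delta/(ab)}\,\mathcal V$. We obtain at most $p+s+2$ points $t_i$, with weights $\omega_i>0$ summing to one, such that

$$\sum_i\omega_i\,\rho_\phi(t_i)^2\ge\Phi^2/4\qquad\text{for all }\phi\in\mathcal V.$$

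Let $A_0=\bigoplus_iA(t_i)$, and let $f_0$ have the blocks $\sqrt{\omega_ia(t_i)}\,(1,0)$. Then $\|x_*\|_{A_0}=1$, and the squared error of any vector of $F(w)$ is at least one of these sums. □

*Proof of theorem 2.3.* Item 1 follows from lemmas 5.1 and 5.2.

For item 2, apply lemma 5.1 to $(A_w,e_0)$ with the first ending. Lemma 3.2 gives $F(w)\subset F_N$, and hence $\delta(w)\ge\Phi(p,s,k)$.

For item 3, note that $F(w)\subset F(w^*)$ whenever $w$ is a subsequence of $w^*$. If $k=0$, let $w^*$ consist of $p$ products and argue as for item 2.

Otherwise put $N=p+s$ and $h=\lceil N/k\rceil$. Cut any allowed schedule after each run and after every $h$th call. This gives at most $2k$ nonempty pieces, each made of at most $h$ products followed by at most $h$ solves. So every allowed schedule is a subsequence of the schedule $w^*$ that repeats "$h$ products, then $h$ solves" $2k$ times.

Apply lemma 5.1 to $(A_{w^*},e_0)$. Since $kh\le N+k-1$ and $q\ge r$, lemma 3.2 gives

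$$\delta(w)\ge r^{4k}q^{4kh+1-4k}\ge r^{4k}q^{4N}\ge r^{12k}q^{4(N+1-2k)}\ge\Phi(p,s,k)^6.\qquad\square$$

## 6. Relationship with earlier bounds

**Upper bounds.** The preconditioner of [7] has the same algebraic form as Elman's BFBt preconditioner [5] and the scaled FETI preconditioners [8]. The operator $M$ is the corresponding BDDC operator in the abstract setting of [12]. The rates $r^2$ and $q$, taken separately, are therefore known, and so is the polynomial problem behind lemma 4.2 [6].

**Lower bounds with products only.** For a positive definite system accessed through products, the optimality of the Chebyshev rate is classical [13]. Tridiagonal examples with a geometric solution appear in [14]. Bounds of the same order for randomized methods are proved in [3,16], building on [2]. These results correspond to the case $s=0$. Their problems become trivial once a solve with $A$ is allowed.

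**Lower bounds with several operations.** The saddle point bounds of [9,15] charge for gradients and for products with $B$, and do not allow solves with $A$. Proximal steps are allowed in [19], where the difficulty then comes from the products with the coupling matrix. These products are free here. Arjevani and Shamir [1] bound the number of communication rounds between parties that hold similar quadratics. Their rounds resemble our runs, but local work is not counted.

**The construction.** Subspaces generated by a prescribed sequence of products and solves are the extended Krylov spaces of [4]. The dependence of the projected matrix on that sequence is described in [11]. Our example also selects $\ker B$ according to the sequence, while keeping both $\kappa$ and $\|Q\|_A$ under control. To our knowledge, this construction and the resulting trade-off between $p$, $s$ and $k$ are new.

## 7. Conclusions

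In large dimension and with black-box access to $A$, the factor $\gamma$ of [7] can be improved to the factor $(\nu-1)/(\nu+1)$ of CG-AOP, and no further. The alternation in AOP is also necessary in the worst case. A deterministic method earns this factor once per run of solves, and any further call is worth one unpreconditioned Chebyshev step.

These are statements about the whole class H1–H3. They do not exclude faster convergence for a particular discretization, or for methods that read the entries of $A$. The following points remain open:

- the best constants in theorem 2.1;
- the exact optimal error for an even number of calls;
- whether the exponent $6$ in theorem 2.3, item 3, can be replaced by $1$.
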